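# Sequential Sub-Sampling and the Cost of the Canonical Zig-Zag Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zig-Zag sampler keeps its invariant distribution when the gradient of the log posterior is estimated from one of $n$ observations, but it does not keep its dynamics. Sub-sampling adds switches, which push the process towards a random walk. We ask how much data must be read to remove them. Mini-batches need of order $\epsilon^{-2}$ observations to bring the excess switching rate uniformly below $\epsilon$. We introduce a sequential scheme, based on reversing the excursions of a random walk, which leaves the posterior exactly invariant whichever test is used to stop it. With a suitable test its cost is $(\kappa+o(1))\log^2(1/\epsilon)$ for $\epsilon\ge n^{-1/2}$, with an explicit constant $\kappa$. We prove that no rule which makes each switching decision afresh improves on this constant, even if it is allowed to be biased, and we also find the sharp cost for $\epsilon$ below $n^{-1/2}$. With control variates, the trajectory of the full-data process can be reproduced, with probability close to one, from $O(\log^2 n)$ observations per switch.

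*MSC:* Primary 65C05; secondary 60J25, 62L10, 60G50.
*Keywords:* piecewise deterministic Markov process, sub-sampling, sequential test, random walk, exact sampling.

## 1. Introduction

Bayesian computation for large data sets is dominated by the cost of the likelihood. Many Markov chain Monte Carlo methods therefore consult only a few observations at each step, and most pay for this with a bias. The Zig-Zag sampler of Bierkens, Fearnhead and Roberts (2019), hereafter BFR, is an exception. For a target $\pi\propto e^{-\Psi}$, the *canonical* process moves with velocity $\theta\in\{-1,+1\}^d$ and reverses $\theta_i$ at rate $(\theta_i\partial_i\Psi)^+$. If $\partial_i\Psi$ is replaced by an unbiased estimate, $\pi$ remains invariant. This gives their algorithm ZZ-SS and, with control variates, the super-efficient ZZ-CV.

However, the simulated process is then no longer canonical. The positive part is taken before averaging over the data, so the rates acquire an *excess* $\gamma_i$. In one dimension any excess increases the asymptotic variance (Bierkens and Duncan, 2017; Andrieu and Livingstone, 2021). Nor does it vanish as $n\to\infty$: ZZ-SS converges to a diffusion, and ZZ-CV in general to a non-canonical process (Agrawal, Bierkens and Roberts, 2024; Bierkens, 2026). The established remedy is a mini-batch (Sen et al., 2020). But a batch of size $B$ leaves an excess of order $B^{-1/2}$ near the zeros of $\partial_i\Psi$, and the comparisons of Agrawal, Bierkens and Roberts favour $B=1$. One question seems not to have been asked: *how many observations are needed to reproduce the canonical dynamics to a given accuracy?*

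This paper answers it by means of a new algorithm, Zig-Zag with Sequential Testing (ZZ-ST). When the first observation calls for a switch, ZZ-ST adds further observations to a running sum, until either the sum changes sign or a test confirms the switch. A check of the sum backwards in time makes the posterior exactly invariant for any test. The errors of the test only contribute to $\gamma_i$.

Suppose that a proposal may cause an excess switch with probability at most $\epsilon$. Put $L=\log(1/\epsilon)$ and $\ell=\min(L,\frac12\log n)$. Our main result, Theorem 5.2, is that the least number of evaluations per unit time is
$$(\kappa+o(1))\,\ell\,(2L-\ell),$$
and that ZZ-ST attains it. The constant $\kappa$ integrates the variance of the gradient estimator over the surfaces $\{\partial_i\Psi=0\}$. The algorithm needs no knowledge of these variances or surfaces. It can also be more efficient than ZZ-CV: in a regression example it gains a factor of order $\sqrt d$ over every fixed batch size.

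Sequential tests were used in Metropolis–Hastings by Korattikara, Chen and Welling (2014) and Bardenet, Doucet and Holmes (2014), at the expense of exactness. The method of Zhang, Cooper and De Sa (2020) is exact, but uses batches of order $\epsilon^{-2}$ to guarantee a fraction $1-\epsilon$ of the full-data spectral gap. Chen et al. (2026) approximate the target distribution from stochastic gradients at polylogarithmic cost, which is a different task from reproducing given dynamics.

Our tools are classical. We use duality for random walks (Feller, 1971, Chapter XII), arguments of Kac (1947) and Kingman (1962), the change of measure of Wald (1945), and tests by betting (Waudby-Smith and Ramdas, 2024). Random walks also drive the Bernoulli factories of Nacu and Peres (2005) and Huber (2016). The backward check is in the spirit of the doubling procedure of Neal (2003).

### 1.1. Notation

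Let $\mu$ be the product of $\pi$ and the uniform distribution on $\{-1,+1\}^d$. We write $\pi(f;A)=\int_Af\,d\pi$, and $\|\cdot\|$ for the Euclidean norm. If $X$ has law $P$ on $[-1,1]$, then $m$ and $v$ are its mean and variance, and $\check P$ is the law of $-X$. The constant $C$ may change from line to line. *Ville's inequality* states that a non-negative supermartingale started at $x$ reaches $[y,\infty)$ with probability at most $x/y$.

## 2. The Zig-Zag process with sequential testing

Throughout, $\Psi\in C^1(\mathbb R^d)$ and
$$\partial_i\Psi(\xi)=\frac1n\sum_{j=1}^nE_i^j(\xi),\qquad |E_i^j(\xi)|\le M_i(\xi).$$
The $E_i^j$ are continuous. The computational bounds $M_i$ are known, continuous and positive almost everywhere. Both ZZ-SS and ZZ-CV are of this form. Let $\sigma_i^2(\xi)$ be the variance of $E_i^J(\xi)$ for a uniform index $J$.

### 2.1. Construction

Switches of component $i$ are proposed at rate $M_i(\xi)$, which involves no data. At a proposal we may draw independent copies of $X=\theta_iE_i^J(\xi)/M_i(\xi)$. Its law $P$ has
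$$m=\theta_i\partial_i\Psi/M_i,\qquad v=\sigma_i^2/M_i^2 .$$
Reversing $\theta_i$ replaces $P$ by $\check P$. The canonical process accepts the proposal with probability $m^+$.

A *test* is a measurable set $\mathcal S$ of finite sequences of positive numbers which, for some $h<\infty$, contains every such sequence whose last entry exceeds $h$.

> **Algorithm 1: the switching decision of ZZ-ST**
>
> Input: a test $\mathcal S$ and independent draws $X_1,X_2,\dots$ from $P$.
> Output: "switch" or "no switch".
>
> 1. Draw $U\sim\mathrm{Uniform}(0,1)$ and set $Y_0:=-U$.
> 2. For $k=1,2,\dots$
>    - (a) $Y_k:=Y_{k-1}+X_k$.
>    - (b) If $Y_k>0$ and $(Y_1,\dots,Y_k)\in\mathcal S$, return "switch".
>    - (c) If $Y_k\le0$, return "switch" if $(Y_{k-1},\dots,Y_{k-l})\in\mathcal S$ for some $1\le l<k$, and "no switch" otherwise.

The backward check (c) needs no new data. If $\mathcal S$ contains all sequences, we switch exactly when $U<X_1$, which is Algorithm 3 of BFR.

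Write $\mathbb P_P$ for the law of the walk $(Y_k)$, continued for ever, and let
$$\zeta=\inf\{k\ge1:Y_k\le0\},\qquad \tau=\inf\{1\le k<\zeta:(Y_1,\dots,Y_k)\in\mathcal S\}.$$
The algorithm makes $N=\tau\wedge\zeta$ draws. No term has to be evaluated twice in one decision, so we charge $c(P)=\mathbb E_P\min(N,n)$. The *cost* per unit time in stationarity is
$$\mathcal C=\sum_{i=1}^d\mu\big(M_i\,c(P)\big),$$
where $P$ depends on $(\xi,\theta,i)$.

### 2.2. Invariant distribution

**Proposition 2.1.** *For every law $P$ on $[-1,1]$:*

*(i) For $k\ge2$ and measurable $f\ge0$,*
$$\mathbb E_P[f(Y_0,\dots,Y_k);\zeta=k]=\mathbb E_{\check P}[f(Y_k,\dots,Y_0);\zeta=k].$$

*(ii) $\mathbb P_P(\zeta=\infty)=m^+$.*

*(iii) If $m\le0$, then $\mathbb E_P[Y_1-Y_\zeta;\zeta\ge2]\le v/2$.*

*Proof.* (i) Let $\mathbb L_P$ be the $\sigma$-finite law of the walk when $Y_0$ has Lebesgue measure on $\mathbb R$. By translation invariance, reversing $(Y_0,\dots,Y_k)$ maps $\mathbb L_P$ to $\mathbb L_{\check P}$. The event $\{Y_0\le0,\ Y_1,\dots,Y_{k-1}>0,\ Y_k\le0\}$ is preserved by reversal. It forces $Y_0>-1$, so on this event $\mathbb L$ and $\mathbb P$ coincide.

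(ii) Let $S_k=X_1+\dots+X_k$ and $I_k=\min(0,S_1,\dots,S_k)$. The variable $\min(S_1,\dots,S_k)$ has mean $m+\mathbb EI_{k-1}$, and subtracting $I_k$ gives its positive part. Hence
$$\mathbb P_P(\zeta>k)=\mathbb E\min(S_1,\dots,S_k)^+=m+\mathbb EI_{k-1}-\mathbb EI_k .$$
Take Cesàro averages, and use $\mathbb EI_k/k\to\min(m,0)$.

(iii) We have $\mathbb E_P[Y_1;\zeta\ge2]=\frac12\mathbb E(X^+)^2$. By (ii), $\zeta$ is finite under $\mathbb P_P$, and then by (i),
$$\mathbb E_P[-Y_\zeta;\zeta\ge2]=\mathbb E_{\check P}[U;2\le\zeta<\infty]=\tfrac12\mathbb E(X^-)^2-\mathbb E_{\check P}[U;\zeta=\infty].$$
The last expectation integrates a uniform variable over an event of probability $|m|$, so it is at least $m^2/2$. ∎

**Theorem 2.2.** *For any test, ZZ-ST generates a Zig-Zag process with invariant distribution $\mu$ and rates*
$$\lambda_i(\xi,\theta)=(\theta_i\partial_i\Psi(\xi))^++\gamma_i(\xi).\tag{1}$$
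*Here $\gamma_i=M_i\,g(P)$, where*
$$0\le g(P)=g(\check P)\le\mathbb P_P(\tau<\zeta<\infty)+\mathbb P_{\check P}(\tau<\zeta<\infty).\tag{2}$$

*Proof.* The event $\{\zeta=\infty\}$ has probability $m^+$. Almost surely on it, $Y_k\to\infty$, so the algorithm stops and switches. On $\{\zeta=1\}$ there is no switch. On $\{2\le\zeta<\infty\}$ there is a switch exactly when the excursion $(Y_1,\dots,Y_{\zeta-1})$ or its reversal has an initial segment in $\mathcal S$. Let $g(P)$ be the probability of this last event. It is preserved by reversal, so Proposition 2.1(i) gives (2). Thus $\gamma_i$ does not depend on $\theta$, and (1) follows by Poisson thinning.

For continuous $\gamma_i$, invariance under rates of the form (1) is Theorem 2.2 of BFR. Section S1 of the Supplementary Material covers measurable $\gamma_i$. ∎

Infinite excursions therefore produce the canonical switches, and finite excursions produce the excess. The task of the test is to tell them apart early.

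## 3. Implementation

### 3.1. Example: stopping at a fixed height

The simplest test confirms the switch once $Y_k>h$. Its backward check never succeeds and can be omitted. Let $\rho_h=\inf\{k\ge1:Y_k>h\}$ and $N_h=\rho_h\wedge\zeta$.

**Proposition 3.1.** *Let $h>0$.*

*(i) Unless $X=0$ almost surely, $\mathbb E_PN_h+\mathbb E_{\check P}N_h=2+h$. In all cases $\mathbb E_PN_h\le1+h$.*

*(ii) $\mathbb P_P(\rho_h<\zeta)\le m^++v/(2h)$.*

*(iii) If $m<0$, then $\mathbb E_P\zeta\le1+v/(2|m|)$.*

*Proof.* (i) If $X=0$ then $N_h=1$. Otherwise $u_k=\mathbb L_P(Y_0,\dots,Y_k\in(0,h])$ decreases from $u_0=h$ to zero. Lebesgue measure is stationary, so $\mathbb L_P(Y_1,\dots,Y_k\in(0,h])=u_{k-1}$. Split this event according to whether $Y_0$ lies below, in or above $(0,h]$, and apply $y\mapsto h-y$ in the last case. This gives
$$u_{k-1}-u_k=\mathbb P_P(N_h>k)+\mathbb P_{\check P}(N_h>k).$$
Now sum over $k\ge1$.

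(ii) Since $g(P)=g(\check P)$, we may assume $m\le0$. By optional stopping,
$$\mathbb E[Y_1;\zeta\ge2]\ge\mathbb E[Y_{N_h};\zeta\ge2]\ge h\,\mathbb P(\rho_h<\zeta)+\mathbb E[Y_\zeta;\zeta\ge2],$$
and Proposition 2.1(iii) applies.

(iii) By Wald's identity, $|m|\,\mathbb E[\zeta-1]=\mathbb E[Y_1-Y_\zeta;\zeta\ge2]\le v/2$. ∎

Averaged over $\theta_i$, this test takes exactly $1+h/2$ draws per proposal, whatever the model. An excess of $\epsilon$ thus costs $O(1/\epsilon)$.

### 3.2. Example: stopping by betting

A walk with a clear upward drift need not be followed to height $1/\epsilon$. We therefore bet on its steps, using a range of stakes and starting the smaller stakes higher up. For $0<\epsilon\le e^{-4}$ and $L=\log(1/\epsilon)$, let
$$\mathcal B=\{\tfrac12e^{-k/\sqrt L}:k=0,1,\dots\}\cap[\epsilon/6,1],\qquad h_b=\frac{\sqrt L}{b},\qquad w_b=\frac{6|\mathcal B|\,b}{\epsilon}.$$
Note that $|\mathcal B|\le2L^{3/2}$. For $b\in\mathcal B$ and $k\ge\rho_{h_b}$ define
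$$W_k^b=\prod_{\rho_{h_b}<l\le k}\big(1+b\,(Y_l-Y_{l-1})\big).$$
The *betting test* confirms the switch when $W_k^b\ge w_b$ for some $b\in\mathcal B$, or when $Y_k>4/\epsilon$.

Set $\delta=\max(\epsilon,n^{-1/2})$ and
$$G(P)=\frac{2v}{m}\log\Big(\frac m\epsilon\Big)\,\mathbf 1\{m\ge\delta\}.$$

**Theorem 3.2.** *There is a universal constant $C$ such that, for every $P$, the betting test has $g(P)\le\epsilon$ and*
$$c(P)\le G(P)+CL+\frac{C\sqrt L}{\max(|m|,\delta)}.\tag{3}$$

The proof is given in Section S2.

## 4. A lower bound on the cost of sub-sampling

We now show that the term $G(P)$ cannot be avoided. A general rule may propose switches at rate $RM_i$, with any $R>0$. It may depend on $(\xi,\theta,i)$ and use its own randomness, and it need not preserve $\pi$. If it reads $N$ values at a proposal, put $p=R\,\mathbb P(\text{switch})$ and $c=R\,\mathbb EN$. We consider two kinds of access to the data.

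- A *sampling rule* sees independent draws from $P$. If it makes $n$ draws it is told $P$, so that $N\le n$. It is *$\epsilon$-canonical* if $|p-m^+|\le\epsilon$ for every finitely supported $P$ on $[-1,1]$.
- A *selective rule* reads distinct entries of a vector $x\in[-1,1]^n$, in any adaptive order. It is *$\epsilon$-canonical* if $|p-\bar x^+|\le\epsilon$ for every $x$, where $\bar x$ is the mean of $x$.

Mini-batches drawn with replacement, full evaluation and ZZ-ST are sampling rules. Sampling without replacement is selective.

**Theorem 4.1.** *Let $a=\sqrt{2L/n}$, and let $P$ be finitely supported with $m\ge\max(\epsilon,a)$. Every $\epsilon$-canonical sampling rule satisfies*
$$c(P)\ge G(P)-8L-\frac6m-\frac{8La}{m^2}.\tag{4}$$
*So does every $\epsilon$-canonical selective rule, when its cost is averaged over vectors with independent entries of law $P$.*

*Proof.* Put $t=\log(m/\epsilon)\in[0,L]$. We may assume $v>4m$ and $t>3$, as otherwise the right side of (4) is negative. Define
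$$Q(dx)=\Big(1-\frac{(m+a)(x-m)}v\Big)P(dx).$$
The density differs from one by at most $4m/v<1$, and $Q$ is a probability law with mean $-a$. The inequality
$$\log(1+y)\ge y-\frac{y^2}{2(1-|y|)},\qquad|y|<1,\tag{5}$$
gives $\mathrm{KL}(P\|Q)\le(m+a)^2/\{2(v-4m)\}$.

For both kinds of rule the values read are i.i.d. We claim that there is an event $D$, determined by the $N$ values and the randomness of the rule, such that
$$R\,\mathbb P_P(D)\ge m-\epsilon-c/n,\qquad R\,\mathbb P_Q(D)\le2\epsilon .$$
For a sampling rule take $D=\{\text{switch},\,N<n\}$, and note that $R\,\mathbb P_P(N=n)\le c/n$. For a selective rule take $D=\{\text{switch}\}$. Here $\mathbb E_P\bar x^+\ge m$, while $\mathbb E_Q\bar x^+\le e^{-na^2/2}=\epsilon$ by Hoeffding's inequality.

By Wald's identity, the relative entropy of the stopped experiments is $\mathbb E_PN\cdot\mathrm{KL}(P\|Q)$. By the variational formula for relative entropy, it is at least
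$$t\,\mathbb P_P(D)-\log\mathbb E_Qe^{t\mathbf 1_D}\ge t\,\mathbb P_P(D)-e^t\,\mathbb P_Q(D).$$
Multiply by $R$, and use $\epsilon t\le m=\epsilon e^t$ and $t/n\le a^2/2$. We obtain $c\,\{\mathrm{KL}(P\|Q)+a^2/2\}\ge m(t-3)$. Since $v\le1$,
$$c\ge\frac{2m(v-4m)(t-3)}{(m+2a)^2}\ge2(v-4m)(t-3)\Big(\frac1m-\frac{4a}{m^2}\Big),$$
which implies (4). ∎

**Remark 4.2.** Some tolerance is necessary. A selective rule with $\epsilon=0$ reads more than $n/2$ entries before every switch. Otherwise, setting the unread entries to $-1$ would give a vector with $\bar x\le0$ on which it switches with positive probability.

## 5. Scaling analysis

### 5.1. Scaling of Zig-Zag with Sequential Testing (ZZ-ST)

Consider a sequence of targets indexed by $n$, with $d$ fixed. By (3) and (4), a decision is expensive only where $r_i=|\partial_i\Psi|/M_i$ is small. The following assumption says how often this happens. We verify it for regular models in Section 5.2.

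**Assumption 5.1.** There are constants $K$ and $\kappa_1,\dots,\kappa_d$ such that, for each $i$:

(i) $\pi(M_i;\,r_i\le z)\le Kz$ whenever $n^{-1/2}\le z\le1$;

(ii) the function $\nu_i(z)=\pi(\sigma_i^2/M_i;\,r_i\le z)$ satisfies $\nu_i(z_n)/(2z_n)\to\kappa_i$ whenever $n^{-1/2}\le z_n\to0$.

Write $\kappa=\sum_i\kappa_i$. For a smooth limiting target, the coarea formula suggests reading $\kappa_i$ as
$$\int_{\{\partial_i\Psi=0\}}\frac{\sigma_i^2\,\pi}{\|\nabla\partial_i\Psi\|}\,dS,$$
which does not involve the computational bound.

**Theorem 5.2.** *Suppose Assumption 5.1 holds. Let $\epsilon=\epsilon_n\to0$ with $\log L=o(\log n)$, and put $\ell=\min(L,\frac12\log n)$. Then ZZ-ST with the betting test has invariant distribution $\mu$, excess rates $\gamma_i\le\epsilon M_i$, and cost*
$$\mathcal C=(\kappa+o(1))\,\ell\,(2L-\ell).\tag{6}$$
*Every $\epsilon$-canonical sampling rule has $\mathcal C\ge(\kappa-o(1))\,\ell\,(2L-\ell)$. The same holds for selective rules, if their cost at each state is averaged over bootstrap resamples of the $n$ terms.*

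*Proof.* The first two claims follow from Theorems 2.2 and 3.2. Note that $\ell=\log(1/\delta)\to\infty$, and that $L\ell\le\ell(2L-\ell)\le2L\ell$.

We first integrate $G$. Given $\xi$, we have $m=\pm r_i$ with equal probability. Integration by parts, with $\nu_i(z)\le Kz$, gives
$$\mu(M_iG)=\int_{[\delta,1]}\frac{\log(z/\epsilon)}z\,d\nu_i(z)=\int_\delta^1\frac{\nu_i(z)}{z}\log(z/\epsilon)\,\frac{dz}z+O(L).$$
By (ii), $\nu_i(z)/z$ is uniformly close to $2\kappa_i$ on $[\delta,z_0]$ when $z_0$ is small and $n$ is large. For fixed $z_0$, the range $[z_0,1]$ contributes $O(L)$. As $2\int_\delta^1\log(z/\epsilon)\,dz/z=\ell(2L-\ell)$, we get
$$\mu(M_iG)=(\kappa_i+o(1))\,\ell\,(2L-\ell).$$

For the error terms, (i) and integration by parts give
$$\pi(M_i)\le K,\qquad\pi\Big(\frac{M_i}{\max(r_i,\delta)}\Big)\le K(1+\ell),\qquad\pi\Big(\frac{M_i}{r_i^2};\,r_i\ge a\Big)\le\frac{2K}a.\tag{7}$$
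So the errors in (3) contribute $O(L+\ell\sqrt L)$, and those in (4) contribute $O(L)$.

Finally, (4) does not cover the range $\delta\le m<\max(\epsilon,a)$. Its endpoints have ratio at most $\sqrt{2L}$, so by (i) it contributes $O(L\log L)$ to $\mu(M_iG)$. All these terms are $o(L\ell)$. This proves the upper bound for ZZ-ST and the lower bound for all rules, ZZ-ST among them. ∎

For $\epsilon=n^{-\alpha}$ and $\kappa>0$, the optimal cost changes form at $\alpha=1/2$:
$$\mathcal C\sim\kappa\log^2n\times\begin{cases}\alpha^2,&\alpha\le1/2,\\ \alpha-1/4,&\alpha\ge1/2.\end{cases}$$

Accuracy is thus cheap enough to reproduce whole trajectories.

**Proposition 5.3.** *Under Assumption 5.1(i) alone, the betting test has $\mathcal C\le CdKL(1+\ell)$ for every $\epsilon\le e^{-4}$. Started from $\mu$, ZZ-ST and the canonical process can be coupled so that they coincide on $[0,T]$ with probability at least $1-dK\epsilon T$.*

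*Proof.* The cost bound follows from (3) and (7). By (1), ZZ-ST can follow the canonical process until the first extra event. Along the canonical path, the expected number of such events is $T\sum_i\pi(\gamma_i)\le dK\epsilon T$. ∎

### 5.2. Scaling with control variates

Let $\Psi=\sum_j\psi^j$, where each $\nabla\psi^j$ has Lipschitz constant $C_0$. Take the mode $\widehat\xi$ as reference point. As in Section 5 of BFR, use the coordinate $\phi=\sqrt n(\xi-\widehat\xi)$ and rescale time to keep unit speed. The estimators of ZZ-CV become
$$E_i^j(\phi)=\sqrt n\,\big\{\partial_i\psi^j(\widehat\xi+\phi/\sqrt n)-\partial_i\psi^j(\widehat\xi)\big\},$$
and we may take $M_i=C_0(1+\|\phi\|)$. From now on $\Psi$ and $\pi$ are expressed in terms of $\phi$.

**Proposition 5.4.** *Suppose that $\Psi\in C^2$, and that $\nabla^2\Psi\to H$ and $\sigma_i^2\to\phi^\top V_i\phi$ locally uniformly, for constant matrices $H$ and $V_i$. Suppose also that $\nabla^2\Psi\succeq c_0I$, with $c_0>0$, on centred balls $D_n$ whose radii tend to infinity, and that $\pi(M_i;D_n^c)=o(n^{-1/2})$. Then Assumption 5.1 holds for large $n$, with*
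$$\kappa_i=\frac{\operatorname{tr}(V_iH^{-1})-(V_i)_{ii}/H_{ii}}{\sqrt{2\pi H_{ii}}}.$$

The proof is given in Section S3. In a regular, well-specified model, $H$ is the Fisher information and $V_i$ is the covariance of the $i$-th row of the Hessian of one observation. The canonical process makes order one switches per unit time, so Proposition 5.3 yields the following.

*After the pre-processing of ZZ-CV, a canonical trajectory of length polynomial in $n$ can be reproduced, except with polynomially small probability, at a cost of $O(\log^2n)$ per switch instead of $O(n)$. The simulated process leaves the posterior exactly invariant.*

### 5.3. Remarks

The lower bound concerns decisions made afresh, from a given estimator, at the current position. It does not apply to methods that improve the estimator. For example, bounds on third derivatives permit higher-order control variates (Cornish et al., 2019). These reduce $\sigma_i$ and can be combined with ZZ-ST.

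Our cost counts evaluations of data terms. The number of steps of the walk satisfies (3) with $\delta=\epsilon$, and each step updates $O(L^{3/2})$ products. Our bound on the relative error in (6) decays slowly, so at moderate accuracy the fixed height may be preferable.

## 6. Examples

### 6.1. Excess switching and effective sample size

The next result converts switching rates into Monte Carlo error. In one dimension it is a consequence of the variance formula of Bierkens and Duncan (2017).

**Proposition 6.1.** *Consider a stationary Zig-Zag process with rates (1). Fix $i$, and let $\Lambda=|\partial_i\Psi|+2\gamma_i$ and $A_T=\int_0^T\partial_i\Psi(\Xi(t))\,dt$. If $\pi(\Lambda)<\infty$ and $\pi$ has finite second moments, then*
$$\frac2{\pi(1/\Lambda)}\le\liminf_{T\to\infty}\frac{\mathbb EA_T^2}T\le\limsup_{T\to\infty}\frac{\mathbb EA_T^2}T\le2\,\pi(\Lambda).$$

The proof is given in Section S4.

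### 6.2. Linear regression

Let $y^j\sim N(x^j\cdot\xi,1)$, with a flat prior, so that $E_i^j(\phi)=x_i^j\,(x^j\cdot\phi)$. Suppose first that the covariates $x_i^j$ are i.i.d. and bounded, with mean zero and variance one. By the law of large numbers, Proposition 5.4 applies almost surely, with $H=I$ and $(V_i)_{kk}=1$ for $k\ne i$. Hence
$$\kappa=d(d-1)/\sqrt{2\pi}.$$

To compare efficiencies, let $d\ge3$, and take instead a $\pm1$ design in which any four columns show each sign pattern equally often. Then $\pi=N(0,I)$ and $\partial_i\Psi=\phi_i$. Use the Lipschitz bound $M_i=\sqrt d\,\|\phi\|$. The cost of one effective sample of $\phi_i$ is $\mathcal C$ times the asymptotic variance in Proposition 6.1.

For ZZ-CV with $B$ indices drawn with replacement, $\Lambda=\mathbb E|Z|$, where $Z$ is the batch mean. The signs $x_i^Jx_k^J$, $k\ne i$, are four-wise independent. Therefore $\mathbb EZ^2\ge\|\phi\|^2/B$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives $\Lambda\ge\|\phi\|/\sqrt{3B}$. Moreover $\pi(\|\phi\|)\ge1/\pi(\|\phi\|^{-1})\ge\sqrt{d-2}$. An effective sample thus costs at least
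$$Bd^{3/2}\sqrt{d-2}\cdot2\sqrt{(d-2)/(3B)}\ \ge\ \sqrt B\,d^{3/2}(d-2).$$

For ZZ-ST with fixed height $h=1$, Proposition 3.1 gives $\mathcal C\le\frac32d^2$. It also gives $2\gamma_i\le\sigma_i^2/M_i\le\|\phi\|/\sqrt d$, so that $\pi(\Lambda)\le2$. An effective sample costs at most $6d^2$. Half an extra draw per proposal thus reduces the cost from order $d^{5/2}$ to order $d^2$.

## 7. Discussion

We have shown that the extra switches of the sub-sampled Zig-Zag process can be removed to accuracy $\epsilon$ at a cost of order at most $\log^2(1/\epsilon)$, and have found the optimal constant. The two logarithms have different origins. A proposal at which the normalised gradient is $m>0$ leads to a switch with probability $m$, and confirming that switch takes about $2v\log(m/\epsilon)/m^2$ draws. Integrating $1/m$ towards the surface $\{\partial_i\Psi=0\}$ gives the second logarithm.

Sections 2 and 3 use only that the estimator is unbiased and bounded, so they also apply to importance sub-sampling and to gradients given by intractable expectations. They do rely on a switch being a binary decision. The canonical Bouncy Particle Sampler needs the exact direction of the gradient at each bounce, and we do not expect an analogue of Proposition 5.3 for it.

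Two questions remain open. One is the optimal cost for algorithms that retain information between decisions. The other is which tests work best in practice, which we have not examined numerically. By Theorem 2.2, such tests can be tuned without any risk to the invariant distribution.

## Supplementary Material

### S1. Invariance and time reversal

Let the rates have the form (1), with $\gamma_i$ measurable and locally bounded, and start the process $(\Xi,\Theta)$ from $\mu$. A path on $[0,T]$ has finitely many switches. It is described by its initial state, its switching times $t_l$ and the components $i_l$ that switch. With respect to Lebesgue and counting measure, its density is
$$2^{-d}\pi(\Xi(0))\prod_l\lambda_{i_l}\big(\Xi(t_l),\Theta(t_l-)\big)\exp\Big(-\int_0^T\sum_i\lambda_i(\Xi,\Theta)\,dt\Big).$$

Consider the reversed path $(\Xi(T-t),-\Theta(T-t))$. Reversal preserves the reference measure. It preserves the product, because the reversed path enters each switch with the same value of $\theta_{i_l}$. Since $\sum_i\{\lambda_i(\xi,\theta)-\lambda_i(\xi,-\theta)\}=\theta\cdot\nabla\Psi(\xi)$, it multiplies the exponential by $\pi(\Xi(0))/\pi(\Xi(T))$. This cancels the change in the first factor. Hence the law of the path is invariant under reversal, and in particular $(\Xi(T),\Theta(T))\sim\mu$. ∎

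### S2. Proof of Theorem 3.2

*The excess.* Condition on $Y_1\in(0,1]$, and suppose first that the later steps have non-positive mean. Then $(1+Y_{k\wedge\zeta})_{k\ge1}$ is a non-negative supermartingale, so $\rho_h<\zeta$ has probability at most $2/h$. Each $W^b$ is a non-negative supermartingale started at one. By Ville's inequality and the strong Markov property,
$$\mathbb P(\tau<\zeta\mid Y_1)\le\frac\epsilon2+\sum_{b\in\mathcal B}\frac2{h_bw_b}\le\epsilon.\tag{8}$$

Now let $m>0$. If $X\ge0$ almost surely, then $\tau<\zeta<\infty$ is impossible. Otherwise there is $\beta>0$ with $\mathbb Ee^{-\beta X}=1$, and $Q(dx)=e^{-\beta x}P(dx)$ has negative mean by convexity. Apply Ville's inequality to $e^{-\beta Y_k}$ from time $\tau$. On $\{\tau<\zeta\}$, the conditional probability that $\zeta<\infty$ is at most
$$e^{-\beta Y_\tau}\le e^{-\beta(Y_\tau-Y_1)}.$$
The right side is the likelihood ratio of $Q$ to $P$ for the steps $2,\dots,\tau$. So (8), applied to $Q$, gives $\mathbb P_P(\tau<\zeta<\infty\mid Y_1)\le\epsilon$.

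For every $P$ we therefore have $\mathbb P_P(\tau<\zeta<\infty)\le\epsilon\,\mathbb P_P(Y_1>0)=\epsilon\,\mathbb EX^+$. By (2), $g(P)\le\epsilon\,\mathbb E|X|\le\epsilon$.

*The cost for $m<\delta$.* If $m\le-\delta$, use Proposition 3.1(iii). If $|m|<\delta=\epsilon$, then $c\le\mathbb EN_{4/\epsilon}\le1+4/\delta$. If $|m|<\delta=n^{-1/2}$, use
$$\min(N,n)\le N_h+n\,\mathbf 1\{\rho_h<\zeta\}$$
with $h=\sqrt n$. Proposition 3.1 then gives $c\le4/\delta$.

*The cost for $m\ge\delta$.* Put $u=\mathbb EX^2+2m$, so that $v\le u\le\min(3,v+3m)$. Since $\epsilon/3\le m/u\le1/2$, there is $b\in\mathcal B$ with
$$e^{-1/\sqrt L}\,m/u\le b\le m/u .$$
Then $b\,\mathbb EX^2/(1-b)\le m$, and (5) gives $\mathbb E\log(1+bX)\ge bm/2$. By Wald's identity, $W^b$ reaches $w_b\ge1$ within a mean number $2\log(2w_b)/(bm)$ of steps from its start. The decision is complete by then. Proposition 3.1 and $vb\le m$ yield
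$$\mathbb EN\le1+h_b+\Big(m+\frac v{2h_b}\Big)\frac{2\log(2w_b)}{bm}\le1+\frac1b\Big\{\sqrt L+\Big(2+\frac1{\sqrt L}\Big)\log(2w_b)\Big\}.$$
Here $1/b\le e^{1/\sqrt L}u/m$ and $0\le\log(2w_b)\le CL$. Also
$$\log(2w_b)\le\log(m/\epsilon)+\log(1/u)+\log(12|\mathcal B|).$$
It follows that
$$\mathbb EN\le1+\frac um\Big\{2\log\frac m\epsilon+2\log\frac1u+C\sqrt L\Big\}.$$
Since $u\le\min(3,v+3m)$ and $u\log(1/u)\le1$, this proves (3). ∎

### S3. Proof of Proposition 5.4

Normalise so that $\Psi(0)=0$, and recall that $\nabla\Psi(0)=0$. Then $\Psi\to\frac12\phi^\top H\phi$ locally uniformly, together with its first two derivatives, and $\Psi\ge c_0\|\phi\|^2/2$ on $D_n$. As $\pi(D_n)\to1$, the density $\pi$ converges locally uniformly to the density $\pi_\infty$ of $N(0,H^{-1})$. It is at most $Ce^{-c_0\|\phi\|^2/2}$ on $D_n$.

Within $D_n$, the function $\partial_i\Psi$ has slope at least $c_0$ along each line parallel to the $i$-th axis. The set $\{r_i\le z,\ \|\phi\|\le k\}\cap D_n$ therefore meets each such line in length at most $2zC_0(1+k)/c_0$. For $k\ge1$ its volume is at most $Czk^d$. Summing over the shells $k-1<\|\phi\|\le k$, and adding $\pi(M_i;D_n^c)=o(z)$, proves (i).

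The same sum shows that $\{\|\phi\|>k\}$ contributes arbitrarily little to $\nu_i(z_n)/z_n$ when $k$ and $n$ are large. For (ii) we may thus multiply the integrand by a continuous cutoff with compact support.

Fix a line parallel to the $i$-th axis, and let $\phi^0$ be its point with $(H\phi^0)_i=0$. On any bounded segment around $\phi^0$, the set $\{r_i\le z_n\}$ shrinks to $\phi^0$ and has length $(2+o(1))z_nM_i(\phi^0)/H_{ii}$. Dominated convergence over the lines, followed by removal of the cutoff, gives
$$\kappa_i=\frac1{H_{ii}}\int(\phi^0)^\top V_i\,\phi^0\ \pi_\infty(\phi^0)\prod_{k\ne i}d\phi_k .$$
This is the density of $(H\phi)_i\sim N(0,H_{ii})$ at zero, multiplied by the conditional mean of $\phi^\top V_i\phi$ given $(H\phi)_i=0$. The conditional law is centred Gaussian with covariance $H^{-1}-e_ie_i^\top/H_{ii}$, which gives the formula. ∎

### S4. Proof of Proposition 6.1

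We split martingales into parts that are even and odd under time reversal, as in De Masi et al. (1989). By Section S1, even and odd functionals are orthogonal in $L^2$.

For $f$ with $\pi(f^2\Lambda)<\infty$, let $Z^f$ be the compensated sum of $\Theta_i(t-)f(\Xi(t))$ over the switches of component $i$ in $[0,T]$. Then $\mathbb E[Z^fZ^{f'}]=T\pi(ff'\Lambda)/2$. The sum itself is even, and its compensator is $\frac12\int_0^Tf\,(\partial_i\Psi+\Theta_i\Lambda)\,dt$. So the odd part of $Z^f$ is $-\frac12\int_0^T\Theta_if\Lambda\,dt$.

For $f=1$ the terms of the sum alternate in sign, so the even part of $Z^1$ is within one of $-A_T/2$. Hence $\|A_T\|_{L^2}\le2\|Z^1\|_{L^2}+2$, which is the upper bound.

For the lower bound we may assume $\pi(1/\Lambda)<\infty$. The odd part of $Z^{1/\Lambda}$ is $(\Xi_i(0)-\Xi_i(T))/2$, which is bounded in $L^2$. Therefore
$$\frac T2=\mathbb E[Z^1Z^{1/\Lambda}]\le\tfrac12\|A_T\|_{L^2}\sqrt{T\pi(1/\Lambda)/2}+O(\sqrt T),$$
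and the claim follows. ∎
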